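\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,xspace}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\OPT}{\textnormal{OPT}\xspace}
\newcommand{\ALG}{\textnormal{ALG}\xspace}
\newcommand{\DET}{\textnormal{DET}\xspace}
\newcommand{\RAND}{\textnormal{RAND}\xspace}
\newcommand{\COIN}{\textnormal{COIN}\xspace}
\newcommand{\MRF}{\textnormal{MRF}\xspace}

\title{A Short Proof for Online List Access\\ with Precedence Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper revisits online list access with precedence constraints and paid exchanges. Pacut et al.\ proved that their deterministic algorithm, based on the procedure Move-Recursively-Forward, is strictly $4$-competitive for every dependency graph. We give a proof of a few lines, which treats the recursion as a single sweep over positions and uses one invariant. The same argument shows that running the procedure with probability $1/2$ after each access is strictly $3$-competitive against an oblivious adversary. The ratio $3$ was originally claimed for a variant that keeps one bit per node; we show that this variant has ratio exactly $7/2$.
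\end{abstract}

\section{Introduction}

In the list access problem of Sleator and Tarjan~\cite{ST85}, an online algorithm pays for each request the position of the requested node in a linked list, and it may reorder the list to make later requests cheaper. Pacut, Vanerio, Addanki, Pourdamghani, R\'etv\'ari and Schmid~\cite{P21} added precedence constraints, which fix the relative order of some nodes. Their motivation was packet classification, where overlapping rules have to be examined in order of priority.

Under such constraints the requested node may be unable to reach the head. The procedure Move-Recursively-Forward of~\cite{P21} advances it until another node blocks it, and then continues with the blocking node. The main theorem of~\cite{P21} states that doing so after every access is strictly $4$-competitive. Since many nodes advance, the proof keeps separate accounts for each of them and then shows how these accounts fit together.

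We show that there is no need to know which nodes advance. It suffices that the offline algorithm stores each of them no later than the requested node.

\subsection{Preliminaries and Competitive Ratio}

Let $\ALG(\sigma)$ be the cost of an online algorithm on a request sequence $\sigma$, and let $\OPT(\sigma)$ be the optimal offline cost from the same initial list. We call \ALG \emph{$\alpha$-competitive} if $E[\ALG(\sigma)]\le\alpha\cdot\OPT(\sigma)+\beta$ for all $\sigma$, with $\beta$ independent of $\sigma$, and \emph{strictly} $\alpha$-competitive if this holds with $\beta=0$. Its \emph{competitive ratio} is the infimum of the $\alpha$ for which it is $\alpha$-competitive on every instance of the model below. For randomized algorithms the adversary is \emph{oblivious}: $\sigma$ does not depend on the random choices.

\subsection{Model}

An instance consists of a directed acyclic graph $G$ and a feasible initial list of its nodes. An edge $(u,v)$ makes $v$ a \emph{dependency} of $u$, and a list is \emph{feasible} if each node stands behind all its dependencies. Every algorithm, online or offline, keeps its list feasible at all times. Positions are numbered from $1$ at the head, and an access to position $p$ costs $p$. After an access, the algorithm may transpose adjacent nodes at cost $1$ per transposition. Until Section~\ref{sec:insertions}, all requests are accesses.

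\subsection{Our Contributions}

Section~\ref{sec:det} gives a self-contained proof of the main theorem~\cite[Theorem~2.6]{P21}, for the same algorithm, for every $G$, and with no additive constant. It consists of Lemma~\ref{lem:sweep} and a one-line calculation.

The later sections treat the companion results of~\cite{P21} and are not needed for this proof. The same lemma gives a strictly $3$-competitive randomized algorithm (Theorem~\ref{thm:coin}). It differs from the algorithm \RAND for which this bound is stated in~\cite[Theorem~3.3]{P21}. A change is unavoidable, since the competitive ratio of \RAND is in fact $7/2$ (Theorem~\ref{thm:rand}). Finally, we handle insertions and deletions under the cost and transitivity assumptions of~\cite{P21}.

\subsection{Novelty and Related Work}

The closest work is the analysis in~\cite{P21}, which is repeated in~\cite{P21b}. It attaches three sets $K_j$, $L_j$, $S_j$ to the $j$-th advancing node and uses four lemmas: identities between unions of these sets, a bound on created inversions, a bound on destroyed inversions, and a bound on the rearrangement cost. We keep its potential function, which goes back to Sleator and Tarjan~\cite{ST85}. Our simplification is to compare all advancing nodes with one fixed prefix of \OPT's list and to count by positions. The indexed sets and the identities between them disappear, and the rearrangement cost is bounded by the length of a loop.

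The loop itself is known in combinatorics. Up to reversing the list, Move-Recursively-Forward is the \emph{extended promotion} operator on linear extensions, which Ayyer, Klee and Schilling~\cite{AKS14} used to generalize the Move-To-Front Markov chain to posets. Promotion is due to Sch\"utzenberger~\cite{Sch72}. Haiman~\cite{Hai92} and Malvenuto and Reutenauer~\cite{MR94} wrote it as a product of conditional adjacent transpositions; see also Stanley~\cite{Sta09}. We borrow this description, but need no theorem about it.

Addanki et al.~\cite{A23} also present the ratio $4$, together with a family of randomized algorithms for which they report improved ratios. We have not examined their proofs, and we do not claim that $3$ is the best randomized bound. Without constraints, the deterministic ratio is at least $3$~\cite{RWS94} and at most $3.3904$~\cite{B25}. In that setting, moving to the front on a coin toss is a textbook rule~\cite{BE98}. The use of one bit per node, and of inversions weighted by these bits, comes from the algorithm BIT of Reingold, Westbrook and Sleator~\cite{RWS94}.

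\section{Deterministic Algorithm}
\label{sec:det}

\paragraph{Algorithm DET.}
After accessing a node $x$, the algorithm \DET of~\cite{P21} calls Move-Recursively-Forward, written $\MRF(x)$. This procedure transposes $x$ with its predecessor until $x$ reaches the head or the predecessor is a dependency $z$ of $x$. In the second case it calls $\MRF(z)$.

Call the argument of the current call the \emph{active} node, and suppose that it is at position $i\ge2$. Either it overtakes its predecessor, or the predecessor becomes active. In both cases the active node is then at position $i-1$. Hence $\MRF(x)$ is exactly the loop in Algorithm~\ref{alg:det}, which we call a \emph{sweep} from $x$.

\medskip
\begin{algorithm}[H]
\caption{\DET, with the recursion written as a sweep.}
\label{alg:det}
\DontPrintSemicolon
Access the requested node $x$, and let $p$ be its position\;
\For{$i=p,p-1,\dots,2$}{
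  Transpose the nodes at positions $i-1$ and $i$, unless the former is a dependency of the latter\;
}
\end{algorithm}
\medskip

Each step keeps the list feasible. We say that step $i$ \emph{meets} the node it finds at position $i-1$. No earlier step touches this position, so the $p-1$ steps meet the $p-1$ nodes originally ahead of $x$, once each.

\subsection{Analysis Overview}

An \emph{inversion} is a pair $(u,v)$ with $u$ ahead of $v$ in the online list and $v$ ahead of $u$ in \OPT's list. Let $I$ be the number of inversions; initially $I=0$. A transposition in either list changes $I$ by one. For each request, we first let both algorithms access the node and the online algorithm rearrange its list. Afterwards \OPT performs its transpositions.

\subsection{Bounding the Change of Inversions}

\begin{lemma}
\label{lem:sweep}
Let $x$ have position $p$ in the online list and position $q$ in \OPT's list. A sweep from $x$ changes the number of inversions by $\Delta I\le 2q-p-1$.
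\end{lemma}

\begin{proof}
Color the first $q$ nodes of \OPT's list \emph{red} and all other nodes \emph{blue}. The node $x$ is red, and since \OPT's list is feasible, every dependency of a red node is red. Therefore \emph{the active node is always red}.

A step that meets a blue node is thus never blocked. It moves a red node past a blue one, which destroys an inversion. At most $q-1$ of the $p-1$ steps meet a red node, and each of these changes $I$ by at most $+1$ instead of $-1$. Hence $\Delta I\le-(p-1)+2(q-1)$.
\end{proof}

\subsection{Bounding the Competitive Ratio}

\begin{theorem}[{\cite[Theorem~2.6]{P21}}]
\label{thm:det}
For every dependency graph, \DET is strictly $4$-competitive.
\end{theorem}

\begin{proof}
Use the potential $2I$. On a request, \OPT pays $q$ for the access, while \DET pays $p$ for the access and at most $p-1$ for the sweep. By Lemma~\ref{lem:sweep}, the amortized cost of \DET, that is, its cost plus the change in potential, is at most
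\[
(2p-1)+2(2q-p-1)=4q-3 .
\]
A transposition by \OPT costs it $1$ and raises the potential by at most $2$. The potential starts at zero and is never negative, so summing gives $\DET(\sigma)\le4\cdot\OPT(\sigma)$.
\end{proof}

The constant cannot be lowered: if $G$ has no edges, then \DET is Move-To-Front, whose ratio with paid exchanges is $4$ (see~\cite[Section~1]{B25}).

\section{Randomized Algorithms}
\label{sec:rand}

\paragraph{Algorithm COIN.}
After accessing $x$, the algorithm \COIN tosses a fresh fair coin. On heads it sweeps from $x$, and on tails it leaves the list unchanged.

\begin{theorem}
\label{thm:coin}
For every dependency graph, \COIN is strictly $3$-competitive against an oblivious adversary.
\end{theorem}

\begin{proof}
Use the potential $3I$. Consider a request and condition on all earlier tosses, which fixes the online list. By Lemma~\ref{lem:sweep}, the expected amortized cost is at most
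\[
p+\tfrac12\bigl((p-1)+3(2q-p-1)\bigr)=3q-2 .
\]
A transposition by \OPT raises the potential by at most $3$. Take expectations and sum as before.
\end{proof}

\paragraph{Algorithm RAND.}
The algorithm \RAND of~\cite{P21} starts with an independent uniform bit $b(y)$ for each node $y$. After accessing $x$, it sweeps from $x$ if $b(x)=0$, and in either case it flips $b(x)$. At any fixed point of a fixed sequence, the bits are still independent and uniform, because each has been flipped a fixed number of times.

The bits are not independent of \RAND's \emph{list}, however, and the list determines which dependencies a sweep advances. Item~(3) in the proof of~\cite[Lemma~3.2]{P21} treats the bits of these dependencies as uniform. The lower bound below exploits their bias.

\begin{theorem}
\label{thm:rand}
Against an oblivious adversary, \RAND is strictly $7/2$-competitive for every dependency graph. For every $\alpha<7/2$, there is an instance on which it is not $\alpha$-competitive.
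\end{theorem}

\begin{proof}[Proof of the upper bound]
Give an inversion $(u,v)$ the weight $3+b(v)$, and use the total weight as the potential. When \OPT moves $v$ past $u$, it can create only the inversion $(u,v)$, so the expected increase is at most $7/2$.

For a request to $x$, take $p$, $q$ and the colors from Lemma~\ref{lem:sweep}. Let $\ell$ be the number of blue nodes ahead of $x$ in the online list. Then $p\le q+\ell$, and there are exactly $\ell$ inversions of the form $(u,x)$.

If $b(x)=1$, the flip lowers the potential by $\ell$, so the amortized cost is $p-\ell\le q$. If $b(x)=0$, we account for the flip first; it raises the potential by $\ell$. The access and the sweep cost at most $2q+2\ell$. The $\ell$ steps that meet blue nodes each destroy an inversion, and so release at least $3\ell$ in total. A step that meets a red node $y$ adds at most $3+b(y)$. The amortized cost is therefore at most
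\[
2q+\sum_{y\text{ red},\ y\ne x}\bigl(3+b(y)\bigr).
\]
The red set does not depend on the bits. Given $b(x)=0$, this bound thus has expectation at most $2q+\frac72q$. Averaging the two cases gives at most $\frac{13}{4}q\le\frac72q$, and we sum as before.
\end{proof}

\begin{proof}[Proof of the lower bound]
Fix integers $h\ge1$ and $g\ge2$. Let $G$ consist of $g$ disjoint stars, each with a \emph{root} whose dependencies are its $2h$ \emph{leaves}. Initially each star forms a contiguous block of the list. A \emph{phase} addresses the last star in the list, with root $r$, and consists of the $8h+2$ requests
\[
r^{2h}\;Z\;r^{2h+2}\;Z .
\]
Here $r^j$ stands for $j$ requests to $r$, and $Z$ requests each leaf of this star once, in a fixed order.

\emph{The effect of a phase.}
The $D=(g-1)(2h+1)$ nodes of the other stars are contiguous and in unchanged order after each request. Call a node of the addressed star \emph{near} if it is ahead of them, and \emph{far} otherwise. A sweep from a near node only permutes near nodes. In a sweep from a far node, exactly one node \emph{crosses} from far to near. If the sweep starts at a leaf, that leaf crosses. If it starts at $r$, the last far leaf crosses, or $r$ itself when no far leaf is left.

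The requests to $r$ trigger $2h+1$ sweeps, so the whole star is near before the second $Z$. Each phase therefore moves the last star to the front, whatever the bits are. In particular, any number of consecutive phases forms a fixed request sequence. During the second $Z$, the leaves with bit $0$ move to the head and get bit $1$, while the other leaves get bit $0$. Thus \emph{the leaves with bit $1$ end up ahead of those with bit $0$}. This remains true until the next phase for this star.

\emph{The cost of a phase.}
Consider any phase after the first $g$. Let $X$ be the number of leaves of its star that have bit $1$ at its start, and let $Y=\min(X,h)$. We count accesses to far nodes.
\begin{enumerate}
\item The requests $r^{2h}$ make $2h$ such accesses, and the last $h$ leaves cross. Exactly $Y$ of the other $h$ leaves have bit $1$.
\item The first $Z$ makes $h$ such accesses, and exactly those $Y$ leaves remain far.
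\item Now $r$ needs $Y+1$ sweeps to become near, so $r^{2h+2}$ makes at least $2Y+1$ such accesses.
\end{enumerate}
Each of these accesses costs at least $D$, and so does each of the $2h+1$ crossings. The phase thus costs at least $(5h+2Y+2)D$. The variable $X$ is binomial with mean $h$ and variance $h/2$, so $E|X-h|\le\sqrt{h/2}$. Since $2Y=X+h-|X-h|$, the expected cost is at least $(7h+2-\sqrt{h/2})D$.

An offline algorithm can move the star to the front just before its phase, using $(2h+1)D$ transpositions, and then pay at most $2h+1$ per request. In the first phase it moves only after the first access, which adds a constant. Letting the number of phases grow, we see that $\alpha$-competitiveness on this instance requires
\[
\alpha\ \ge\ \frac{7h+2-\sqrt{h/2}}{2h+1}\cdot\frac{D}{D+8h+2}.
\]
The right-hand side tends to $7/2$ as first $g$ and then $h$ tend to infinity.
\end{proof}

For a concrete counterexample to the ratio $3$, take $h=8$ and $g=41$. The bound is then $\frac{56}{17}\cdot\frac{680}{746}=\frac{1120}{373}>3$.

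\section{Handling Insertions and Deletions}
\label{sec:insertions}

\paragraph{Model.}
Requests may now also insert or delete a node. Deleting the node at position $p$ costs $p$. For insertions we adopt the two assumptions of~\cite[Section~4]{P21}.

\begin{assumption}
\label{asm:cost}
An insertion into a list of $n$ nodes costs every algorithm $n$, whichever feasible position it chooses.
\end{assumption}

\begin{assumption}
\label{asm:transitive}
The dependency relation is transitive on the set of all nodes, including those not currently in the list.
\end{assumption}

By transitivity, each node that must precede a new node already precedes each node that must follow it, so a feasible position exists. We let \DET and \COIN insert at any such position, and sweep only after accesses.

\begin{theorem}
Under Assumptions~\ref{asm:cost} and~\ref{asm:transitive}, \DET and \COIN are strictly $4$-competitive on sequences of accesses, insertions and deletions, the latter against an oblivious adversary.
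\end{theorem}

\begin{proof}
Keep the potential $cI$, with $c=2$ for \DET and $c=3$ for \COIN. Accesses and \OPT's transpositions are handled as before. An insertion creates at most $n$ inversions, so its amortized cost is at most $(1+c)n\le4n$, while \OPT pays $n$. Now delete a node at position $p$ in the online list and $q$ in \OPT's list. This creates no inversion and destroys at least $p-q$. The amortized cost is $p+c\,\Delta I\le p+\Delta I\le q$, and \OPT pays $q$.
\end{proof}

This is~\cite[Theorem~4.3]{P21} with \COIN in place of \RAND. We make no claim about \RAND with insertions.

\section{Conclusions and Future Directions}

The $4$-competitiveness of Move-Recursively-Forward follows from one fact about the constraints: every prefix of a feasible list is closed under taking dependencies. The same fact gives ratio $3$ with fresh coins, whereas stored bits become correlated with the list and give ratio $7/2$. It would be interesting to know whether the recent deterministic improvement over Move-To-Front~\cite{B25} extends to lists with precedence constraints.

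\end{document}
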